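\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Heterogeneity-Guided Client Sampling without Smoothness:\\ The Optimal Round Complexity for Every Dissimilarity Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clients of a federated learning (FL) system differ in how well their data represent the population, and a server can exploit this when it selects them. Chen and Vikalo analyzed such selection for smooth losses, assuming that the gradient of client $k$ is within $\sigma_k$ of the global gradient. For sampling probabilities $\omega_k$, their convergence bound has an error floor of order $\sum_k\omega_k\sigma_k^2$. We give a method that needs no smoothness and has no floor, and we determine the best that client selection can achieve in this setting. With $K$ clients per round and $R$ local steps, the dimension-free complexity of finding a $(\delta,\eps)$-stationary point is, for small $\eps$,
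\[
\Theta\Big(\frac{\Delta}{\delta\eps^3}\Big[s^2\Big(1+\frac{n_*}{K}\Big)+\min\Big\{G^2,\frac{G^2+\sigma^2}{R}\Big\}+\frac{\sigma^2}{KR}\Big]\Big)
\]
rounds. Here $\Delta$ is the initial gap, $G$ bounds the local variation of the global gradient, $\sigma^2$ is the noise variance, $s=\min\{G,\min_k\sigma_k\}$, and $n_*$ is an explicit function of the client weights and dissimilarities. The bounds match up to universal constants for every profile $(\sigma_k)$, and the lower bound covers all randomized first-order algorithms with adaptive selection. We also prove that guided selection can be faster, by a factor of order $\min\{K,R\}$, than every algorithm that samples clients uniformly.
\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on data that remain with its clients \cite{fedavg}. Only a few clients take part in each round, and their data distributions differ. Some hold nearly balanced data, so that their loss resembles the global loss, while others hold very few classes. This raises the question of whom the server should select and how much it can gain by selecting well.

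Chen and Vikalo \cite{hics} proposed HiCS-FL, which estimates the label entropy of each client and favors the balanced ones. Their convergence theorem gives each client its own dissimilarity bound $\sigma_k$ and allows any sampling probabilities $\omega_k^t$. It leaves three issues open. The bound contains the time average of $\sum_k\omega_k^t\sigma_k^2$, which does not vanish as training continues. Every loss must be smooth, which excludes networks with ReLU or max-pooling layers. Finally, an upper bound alone cannot show that one selection rule is better than another.

We address all three. Our method gives clients two different jobs. One client, the \emph{leader}, takes the local steps. Other clients, the \emph{auditors}, then measure the leader's gradient error at one random point of its trajectory. The leader should be the most balanced client, in agreement with the intuition of \cite{hics}. The auditors should be sampled with the opposite preference, since imbalanced clients contribute most of the variance.

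The contributions are: (1) a convergence theorem for any rule of choosing the leader, without smoothness, in which $\sum_k\omega_k^t\sigma_k^2$ affects the speed but not the attainable accuracy; (2) the optimal number of rounds, up to a universal constant, for all client weights, dissimilarity bounds, noise levels, cohort sizes and numbers of local steps; and (3) a separation between guided selection and all algorithms that sample uniformly.

\section{Background and Related Work}\label{sec:background}

There are $N\ge2$ clients with weights $p_k>0$ that sum to one. The objective is
\[
F(\theta)=\sum_{k=1}^Np_kF_k(\theta),\qquad \theta\in\mathbb R^d,\qquad F(\theta^0)-\inf F\le\Delta .
\]
In each round the server fills $K$ \emph{slots} with clients of its choice. A client may fill several slots, as in sampling with replacement. Each slot may use the whole history of earlier rounds, makes $R$ adaptive calls to its client's stochastic gradient oracle, and reports the results.

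For $L$-smooth losses and step size $\eta\le1/(8LR)$, Theorem 3.4 of \cite{hics} bounds the smallest squared gradient norm of FedAvg over $\T$ rounds by
\begin{equation}\label{eq:source}
O\Big(\frac{\Delta}{\eta R\T}+L\eta\sigma^2\Big)+\frac{\mathcal A_2}{\T}\sum_{t}\sum_k\omega_k^t\sigma_k^2,\qquad \mathcal A_2\ge2 .
\end{equation}
Other analyses of biased participation also have a residual term \cite{cho,wangji}. Unbiased importance sampling avoids it and favors clients with large or atypical gradients \cite{ocs,delta}. For smooth losses, the methods of \cite{murata,patel} let one client take local steps that are corrected by the others. They rely on the correction changing slowly along the trajectory, which fails without smoothness.

For nonsmooth losses one cannot in general find a point with a small gradient \cite{zhang}. The standard substitute is Goldstein's measure \cite{goldstein},
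\[
\|\nabla F(\theta)\|_\delta=\min\big\{\|g\|:g\in\operatorname{conv}\{\nabla F(\theta'):\|\theta'-\theta\|\le\delta\}\big\}.
\]
A point is $(\delta,\eps)$-stationary if this is at most $\eps$. If $F$ is $L$-smooth, then $\|\nabla F\|\le\|\nabla F\|_\delta+L\delta$. For a $G$-Lipschitz objective, the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{o2nc} needs $O(\Delta(G^2+\sigma^2)/(\delta\eps^3))$ stochastic gradients. Kornowski \cite{kornowski} showed that the term $\Delta G^2/(\delta\eps^3)$ is needed even with exact gradients. Decentralized versions \cite{sahinoglu,chenluo,wan} take on the order of $\delta^{-1}\eps^{-3}$ rounds for Lipschitz local losses, up to network and logarithmic factors. To our knowledge, these guarantees gain nothing from client similarity, and none identifies the effect of choosing among unequal clients.

Our method builds on the conversion of \cite{o2nc}, and its inner loop is in the spirit of Lan's gradient sliding \cite{lan}. The new point is that the correction arrives after the local steps, is measured at one point, and still costs only the leader's own dissimilarity. The lower bound uses the chain function, random rotation and soft projection of \cite{carmon,arjevani}, and the alternation of links between clients from \cite{arjshamir}. Spreading a link over many components also appears, for smooth finite sums, in \cite{peng}. The choice between sequential steps and one large batch parallels the convex homogeneous result of \cite{woodworth}.

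\section{Federated Learning with a Leader and Auditors}

\subsection{Heterogeneity without Smoothness}

We take each $F_k$ to be continuously differentiable, with no bound on how fast its gradient changes. Appendix \ref{app:upper} explains how to handle locally Lipschitz losses.

\begin{assumption}[Dissimilarity and noise]\label{a:dis}
For all $k$ and $\theta$, $\|\nabla F_k(\theta)-\nabla F(\theta)\|\le\sigma_k$, where $\sigma_k>0$. Each oracle call uses fresh randomness and returns an unbiased estimate of $\nabla F_k(\theta)$ with variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Local variation]\label{a:var}
$\|\nabla F(\theta)-\nabla F(\theta')\|\le G$ whenever $\|\theta-\theta'\|\le\delta$.
\end{assumption}

Assumption \ref{a:dis} is the one used in \cite{hics}. Assumption \ref{a:var}, of a type studied in \cite{dg}, replaces smoothness and concerns only the global loss. It holds with $G=L\delta$ if $F$ is $L$-smooth, and it also holds if $F$ is $(G/2)$-Lipschitz.

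The link between $\sigma_k$ and label entropy does not need smoothness either. Suppose $F_k=\sum_{c=1}^C D^{(k)}_cf_c$ for class losses with $\|\nabla f_c-\nabla f_{c'}\|\le\Gamma$, and suppose the global label distribution is uniform. Then $\|\nabla F_k-\nabla F\|$ is at most $\Gamma$ times the total variation distance from $\mathcal D^{(k)}$ to uniform. The Bretagnolle--Huber inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$ \cite{bh} gives
\[
\|\nabla F_k-\nabla F\|^2\le\Gamma^2\big(1-e^{H(\mathcal D^{(k)})-\ln C}\big),
\]
which is the functional form postulated in \cite{hics}.

Write $\sigma_{\min}=\min_k\sigma_k$, $b_k=p_k\sigma_k$ and $\bar\sigma=\sum_kb_k$. Without loss of generality,
\begin{equation}\label{eq:polygon}
b_k\le\bar\sigma/2\quad\text{for all }k.
\end{equation}
Indeed, at most one index violates this. Since $\sum_jp_j(\nabla F_j-\nabla F)=0$, its bound can be lowered to $p_k^{-1}\sum_{j\ne k}b_j$ without changing the class of problems.

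\begin{definition}\label{def:n}
Order the clients so that $b_1\ge\dots\ge b_N$. Let $\tau_n=\sum_{k>n}b_k$, which is zero for $n\ge N$. Define
\[
s=\min\{\sigma_{\min},G\},\qquad n_*=\min\{n\ge1:\tau_n^2\le ns^2\}.
\]
\end{definition}

Note that $n_*\le\min\{N,\lceil\bar\sigma^2/s^2\rceil\}$. The next lemma shows that, without oracle noise, $O(n_*)$ slots give an unbiased estimate of the global gradient with error $O(s)$.

\subsection{Estimating the Global Gradient}

Fix a point $w$ and an integer $n\ge1$. In this subsection every slot returns the average of $R$ calls at $w$. Give each client $k\le n$ exactly $\lceil np_k\rceil$ slots, and let $a_k$ be the average of its replies. If $n<N$, put $P=\sum_{k>n}p_k$ and draw $k_1,\dots,k_n$ independently from
\[
q_k=\frac12\Big(\frac{p_k\sigma_k}{\tau_n}+\frac{p_k}{P}\Big),\qquad k>n .
\]
Let $a'_i$ be the reply of one slot of client $k_i$. Let $a_*$ be the reply of one further slot of a client attaining $\sigma_{\min}$. Set
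\begin{equation}\label{eq:est}
\hat g_n(w)=\sum_{k\le n}p_ka_k+Pa_*+\frac1n\sum_{i=1}^n\frac{p_{k_i}}{q_{k_i}}(a'_i-a_*),
\end{equation}
where the last two terms are omitted if $n\ge N$.

\begin{lemma}\label{lem:est}
The estimate $\hat g_n(w)$ uses at most $3n+1$ slots, has mean $\nabla F(w)$, and has variance at most $(8\tau_n^2+5\sigma^2/R)/n$.
\end{lemma}

The proof is in Appendix \ref{app:est}.

\subsection{Local Steps with a Delayed Correction}

Algorithm \ref{alg} runs $I$ epochs of $M$ cycles. Put $D=\delta/M$, and let $\Pi$ be the projection onto the ball of radius $D$ about the origin. In each cycle the leader takes $J\ge1$ steps with weights
\[
\lambda_j=\frac{2j}{J(J+1)},\qquad \Lambda_j=\sum_{i\le j}\lambda_i,\qquad\Lambda_0=0,\quad\Lambda_J=1 .
\]
The leader uses an unbiased estimate $\tilde g$ of its own gradient, with variance at most $\xi^2$. This may be a single oracle call or a minibatch. The distribution $\omega^t$ of the leader in cycle $t$ may depend on the past in any way. For example, it may be the HiCS-FL distribution.

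\begin{algorithm}[ht]
\caption{Leader and auditors}\label{alg}
\begin{algorithmic}[1]
\STATE $\theta\leftarrow\theta^0$
\FOR{epochs $i=0,\dots,I-1$}
\STATE $\theta^i\leftarrow\theta$; \ $z\leftarrow0$
\FOR{cycles $t=iM+1,\dots,(i+1)M$}
\STATE Draw the leader $k\sim\omega^t$; \ $x_0\leftarrow\theta$; \ $\bar g_0\leftarrow\tilde g(x_0)$
\FOR{$j=1,\dots,J$}
\STATE $d_j\leftarrow\Pi(z-\eta\bar g_{j-1})$; \ $x_j\leftarrow x_{j-1}+\lambda_jd_j$
\STATE Draw $w_j$ uniformly from the segment $[x_{j-1},x_j]$
\STATE $g_j\leftarrow\tilde g(w_j)$; \ $\bar g_j\leftarrow\Lambda_j^{-1}\sum_{l=1}^j\lambda_lg_l$
\ENDFOR
\STATE Choose $w=w_j$ with probability $\lambda_j$
\STATE $\hat c\leftarrow\hat g_n(w)-(\text{average of $n$ fresh slots of the leader at }w)$
\STATE $v\leftarrow\bar g_J+\hat c$; \ $y\leftarrow\Pi(z-\eta v)$; \ $z\leftarrow(z+y)/2$; \ $\theta\leftarrow x_J$
\ENDFOR
\ENDFOR
\STATE Output $\hat\theta$, drawn uniformly from $\theta^0,\dots,\theta^{I-1}$
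\end{algorithmic}
\end{algorithm}

The direction $z$ moves only halfway to $y$. This leaves a negative term in the analysis that absorbs the delay of the correction, so that no cross term $G\sigma_k$ appears.

\subsection{Convergence Analysis}

\begin{theorem}[Any selection rule]\label{thm:upper}
Let Assumptions \ref{a:dis} and \ref{a:var} hold, and suppose that
$\E\big[\frac1{IM}\sum_t\sum_k\omega_k^t\sigma_k^2\big]\le\varsigma^2$. Put
\[
V_n=\frac{8\tau_n^2+6\sigma^2/R}{n},\qquad \mathcal E=\varsigma^2+V_n+\frac{G^2+\xi^2}{J+1},\qquad\eta=\frac{D}{\sqrt{18M\mathcal E}} .
\]
Then Algorithm \ref{alg} satisfies
\[
\E\|\nabla F(\hat\theta)\|_\delta\le\frac{\Delta}{\delta I}+10\sqrt{\frac{\mathcal E}{M}} .
\]
With $n=2K$, $J=2R-1$ and $\xi=\sigma$, it reaches $\E\|\nabla F(\hat\theta)\|_\delta\le\eps$ within
\begin{equation}\label{eq:anypolicy}
O\Big(\Big(1+\frac{\Delta}{\delta\eps}\Big)\Big(1+\frac{\varsigma^2+\bar\sigma^2/K+(G^2+\sigma^2)/R}{\eps^2}\Big)\Big)
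\end{equation}
rounds, including the rounds spent on audits.
\end{theorem}

The quantity $\varsigma^2$ is the floor in \eqref{eq:source}. Here it only affects the number of rounds. In the smooth setting of \cite{hics} the same holds for the squared gradient norm.

\begin{corollary}\label{cor:smooth}
Let Assumption \ref{a:dis} hold, let $F$ be $L$-smooth, and let $\sum_k\omega^t_k\sigma_k^2\le\varsigma^2$ for all $t$. For every $\eps>0$, Algorithm \ref{alg} achieves $\E\min_i\|\nabla F(\theta^i)\|^2\le64\eps^2$ within the number of rounds in \eqref{eq:anypolicy}, taken with $\delta=\eps/L$ and $G=\eps$.
\end{corollary}

Our main result gives the best possible performance. Fix all the parameters $p_k,\sigma_k,\sigma,G,\Delta,K,R,\delta,\eps$. Let $\T^*$ be the least number of rounds such that, in every dimension, some randomized algorithm guarantees $\E\|\nabla F(\hat\theta)\|_\delta\le\eps$ on every problem satisfying Assumptions \ref{a:dis} and \ref{a:var}. The algorithm knows the parameters. Its choices of clients, query points and output are unrestricted.

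\begin{theorem}[Optimal round complexity]\label{thm:main}
If $0<\eps\le10^{-6}\min\{s,\Delta/\delta\}$, then
\[
\T^*=\Theta\Big(\frac{\Delta\mathcal V}{\delta\eps^3}\Big),\qquad
\mathcal V=s^2\Big(1+\frac{n_*}K\Big)+\min\Big\{G^2,\frac{G^2+\sigma^2}R\Big\}+\frac{\sigma^2}{KR},
\]
with universal constants. If also $\Delta\eps/\delta\le G^2/16$, the same holds for the subclass in which $F$ is $(G/2)$-Lipschitz.
\end{theorem}

When $\sigma_{\min}\le G$, Algorithm \ref{alg} attains this rate with the most balanced client as leader. When $G<\sigma_{\min}$, the estimate \eqref{eq:est} takes the leader's place. Some restriction on $\eps$ is natural: once $\eps\ge2\sigma_{\min}$, the best client's loss is already an adequate proxy for $F$. The upper bounds are proved in Appendices \ref{app:upper} and \ref{app:tuning}, and the lower bound in Appendix \ref{app:lower}.

\section{Comparison of Sampling Strategies}

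Heterogeneity enters Theorem \ref{thm:main} only through
\[
s^2(1+n_*/K)\le2\sigma_{\min}^2+\bar\sigma^2/K .
\]
Thus the part of the cost that neither a larger cohort nor more local steps can reduce is set by the \emph{best} client. The other clients contribute at most the square of their mean dissimilarity, divided by $K$. In contrast, minibatching the method of \cite{o2nc} leaves a term $G^2$ in its guarantee, however large $K$ and $R$ are.

If every $\sigma_k$ equals $\zeta\le G$, then $n_*=1$ and the heterogeneity term is of order $\zeta^2$ for every $K$. Now take $N\ge3$ equally weighted clients, one with $\sigma_k=\sigma_{\min}\le\zeta$ and the rest with $\sigma_k=\zeta\le G$. Since $\tau_n\ge\zeta/3$ for $n\le N/3$, the heterogeneity term becomes
\[
\Theta\big(\sigma_{\min}^2+\min\{N\sigma_{\min}^2,\zeta^2\}/K\big).
\]
One balanced client therefore changes the rate. Uniform sampling cannot take advantage of it.

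\begin{proposition}\label{prop:sep}
In the last example, let $\sigma\le G=\zeta$ and $N\ge KR$, and let $\eps$ be as in Theorem \ref{thm:main}. Then
\[
\T^*=O\Big(\frac{\Delta}{\delta\eps^3}\Big(\sigma_{\min}^2+\frac{\zeta^2}{\min\{K,R\}}\Big)\Big).
\]
Every algorithm whose slots are filled uniformly at random needs $\Omega(\Delta\zeta^2/(\delta\eps^3))$ rounds in the worst case, even if it knows which client is balanced.
\end{proposition}

The proof is in Appendix \ref{app:sep}.

\section{Conclusion}

We removed the smoothness assumption and the error floor from the convergence guarantee for heterogeneity-guided sampling, and found the optimal round complexity for every dissimilarity profile. The optimal rate is attained by using balanced clients for local steps and favoring imbalanced ones for the correction.

These guarantees concern Algorithm \ref{alg}, not unmodified FedAvg, and they assume that the server knows the bounds $\sigma_k$. The lower bound is for high dimension and for the class in Assumptions \ref{a:dis} and \ref{a:var}. We do not claim that Corollary \ref{cor:smooth} is optimal for smooth losses, where variance reduction can be faster.

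\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:est}}\label{app:est}

The clients $k\le n$ use at most $2n$ slots, and the remaining terms use $n+1$. Unbiasedness follows by averaging first over the oracle noise and then over the draws $k_i$.

With exact gradients, $\|a'_i-a_*\|\le\sigma_{k_i}+\sigma_{\min}\le2\sigma_{k_i}$. Since $q_k\ge b_k/(2\tau_n)$, the variance due to the draws is at most $\frac4n\sum_{k>n}b_k^2/q_k\le8\tau_n^2/n$.

Given the draws, the slot noises are independent and centered, with variance at most $\nu^2=\sigma^2/R$. The $a_k$ contribute at most $\sum_kp_k^2\nu^2/(np_k)\le\nu^2/n$. Since $q_k\ge p_k/(2P)$, we have $\E(p_{k_i}/q_{k_i})^2\le2$, so the $a'_i$ contribute at most $2\nu^2/n$ in expectation. The coefficient of $a_*$ is $P-\frac1n\sum_ip_{k_i}/q_{k_i}$. It has mean zero and second moment at most $2/n$, so $a_*$ contributes at most $2\nu^2/n$. \qed

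\subsection{Convergence Analysis}\label{app:upper}

\subsubsection{One cycle}

Condition on the past and on the leader $k$. Let $z$ and $z^+=(z+y)/2$ be the directions before and after the cycle. Put
\[
c_j=\nabla F(w_j)-\nabla F_k(w_j),\qquad \bar c=\sum_j\lambda_jc_j,\qquad e_k=\sigma_k^2+V_n+\frac{G^2+\xi^2}{J+1}.
\]
By Lemma \ref{lem:est}, given the leader's trajectory, $\hat c$ has mean $\bar c$ and second moment at most $\sigma_k^2+V_n$. Define
\[
\varphi(g)=\min_{\|u\|\le D}\Big\{\ip gu+\frac{\|u-z\|^2}{2\eta}\Big\},\qquad Y=\varphi(v)+\ip{\hat c}{z-y}.
\]
The function $\varphi$ is differentiable, and its gradient $\nabla\varphi(g)=\Pi(z-\eta g)$ is $\eta$-Lipschitz.

\begin{lemma}\label{lem:cycle}
We have
\begin{equation}\label{eq:c1}
\E[F(x_J)-F(x_0)]\le\E Y+\eta\Big(\frac{19}2\sigma_k^2+18\,\frac{G^2+\xi^2}{J+1}\Big).
\end{equation}
Moreover, for every outcome and every $u$ with $\|u\|\le D$,
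\begin{equation}\label{eq:c2}
Y\le\ip vu+\frac{\|u-z\|^2-\|u-z^+\|^2}{\eta}+\eta\|\hat c\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Note that $\bar g_j-\bar g_{j-1}=(\lambda_j/\Lambda_j)(g_j-\bar g_{j-1})$ and $d_j=\nabla\varphi(\bar g_{j-1})$. Also $\varphi(\bar g_{j-1})=\ip{\bar g_{j-1}}{d_j}+\|d_j-z\|^2/(2\eta)$. Smoothness of $\varphi$ therefore gives
\[
\Lambda_j\varphi(\bar g_j)\ge\Lambda_{j-1}\varphi(\bar g_{j-1})+\lambda_j\Big(\ip{g_j}{d_j}+\frac{\|d_j-z\|^2}{2\eta}\Big)-\frac{\eta\lambda_j^2}{2\Lambda_j}\|g_j-\bar g_{j-1}\|^2 .
\]
All query points of the cycle lie on a path of length at most $D\le\delta$, so the values of $\nabla F_k$ at these points differ by at most $G+2\sigma_k$. Since $\bar g_{j-1}$ is a fixed convex combination of earlier replies, Minkowski's inequality gives
\[
\E\|g_j-\bar g_{j-1}\|^2\le(G+2\sigma_k+2\xi)^2\le9(G^2+\sigma_k^2+\xi^2).
\]
We also have $\lambda_j^2/\Lambda_j\le4/(J(J+1))$. Summing over $j$ yields
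\begin{equation}\label{eq:inner}
\E\sum_j\lambda_j\Big(\ip{g_j}{d_j}+\frac{\|d_j-z\|^2}{2\eta}\Big)\le\E\varphi(\bar g_J)+9\eta\sigma_k^2+18\eta\,\frac{G^2+\xi^2}{J+1}.
\end{equation}
The point $w_j$ is uniform on its segment, and $d_j$ is chosen before $w_j$. By the fundamental theorem of calculus, $\E[F(x_j)-F(x_{j-1})]=\lambda_j\E\ip{g_j+c_j}{d_j}$. By Young's inequality,
\[
\ip{c_j}{d_j}\le\ip{c_j}z+\frac{\eta\sigma_k^2}2+\frac{\|d_j-z\|^2}{2\eta}.
\]
Testing the minimum in $\varphi(\bar g_J)$ at $u=y$ gives $\varphi(\bar g_J)\le\varphi(v)-\ip{\hat c}y$. Finally, $\E\ip{\bar c}z=\E\ip{\hat c}z$. These facts and \eqref{eq:inner} prove \eqref{eq:c1}.

For \eqref{eq:c2}, strong convexity of the problem defining $\varphi(v)$ and the parallelogram law give
\[
\varphi(v)-\ip vu\le\frac{\|u-z\|^2-\|u-y\|^2}{2\eta}
=\frac{\|u-z\|^2-\|u-z^+\|^2}{\eta}-\frac{\|z-y\|^2}{4\eta}.
\]
Now add the inequality $\ip{\hat c}{z-y}\le\eta\|\hat c\|^2+\|z-y\|^2/(4\eta)$.
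\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

Let $\E_i$ denote expectation given the history before epoch $i$, and let $\theta^I$ be the final model. Put $\mathcal E_i=\frac1M\sum_t\E_ie_{k_t}$, where $t$ ranges over the cycles of the epoch and $k_t$ is the leader.

Inequality \eqref{eq:c2} holds for every outcome. We may therefore sum it over the epoch with the vector $u$ that minimizes $\ip{\sum_tv_t}u$ over $\|u\|\le D$. The epoch starts with $z=0$, so together with \eqref{eq:c1} we obtain
\[
\E_i[F(\theta^{i+1})-F(\theta^i)]\le-D\,\E_i\Big\|\sum_tv_t\Big\|+\frac{D^2}\eta+18\eta M\mathcal E_i .
\]
In each cycle,
\[
v-\sum_j\lambda_j\nabla F(w_j)=\sum_j\lambda_j\big(g_j-\nabla F_k(w_j)\big)+(\hat c-\bar c)
\]
is a sum of martingale differences. Since $\sum_j\lambda_j^2\le2/(J+1)$, its second moment is at most $2e_k$. All points $w_j$ of the epoch lie within $MD=\delta$ of $\theta^i$. Hence
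\[
\E_i\Big\|\sum_tv_t\Big\|\ge M\|\nabla F(\theta^i)\|_\delta-\sqrt{2M\mathcal E_i}.
\]
Combining the two estimates and dividing by $\delta$ gives
\begin{equation}\label{eq:epoch}
\|\nabla F(\theta^i)\|_\delta\le\frac{\E_i[F(\theta^i)-F(\theta^{i+1})]}\delta+\frac D{\eta M}+\frac{18\eta\mathcal E_i}D+\sqrt{\frac{2\mathcal E_i}M}.
\end{equation}
Average over $i$ and take expectations. The mean of the $\mathcal E_i$ is at most $\mathcal E$. By Jensen's inequality, the last three terms contribute at most $(2\sqrt{18}+\sqrt2)\sqrt{\mathcal E/M}\le10\sqrt{\mathcal E/M}$. This proves the first claim.

To reach accuracy $\eps$, take
\begin{equation}\label{eq:IM}
I=\lceil2\Delta/(\delta\eps)\rceil,\qquad M=\lceil400\mathcal E/\eps^2\rceil .
\end{equation}
With $J+1=2R$ the leader needs two rounds per cycle. With $n=2K$ the audit needs at most $4n+1\le10K$ slots, hence ten rounds. Since $\tau_n\le\bar\sigma$, we obtain \eqref{eq:anypolicy}. \qed

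\paragraph{Locally Lipschitz losses.} Suppose the losses are only locally Lipschitz and the assumptions hold off a null set. As in \cite{o2nc}, add to each of the leader's query points an independent vector drawn uniformly from a ball of small radius $r\le\delta/4$. Audit at the same perturbed point, and use $D=\delta/(2M)$. The fundamental theorem of calculus is then applied to the average of $F$ over this ball, whose initial gap is at most $2\Delta$ for small $r$. The perturbed points satisfy the two distance bounds used above, so only the constants in Theorem \ref{thm:upper} change.

\subsubsection{Proof of Corollary \ref{cor:smooth}}

Use \eqref{eq:IM}. Put $X_i=\|\nabla F(\theta^i)\|$ and $Z_i=X_i+\eps-(F(\theta^i)-F(\theta^{i+1}))/\delta$. Since $\|\theta^{i+1}-\theta^i\|\le\delta=\eps/L$, we have $0\le Z_i\le2(X_i+\eps)$. Here $\mathcal E_i\le\mathcal E$ for every $i$, and $X_i\le\|\nabla F(\theta^i)\|_\delta+\eps$. Thus \eqref{eq:epoch} gives $\E_iZ_i\le3\eps$, and so $\E_iZ_i^2\le6\eps(X_i+\eps)$.

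Let $\bar X$ and $\bar Z$ be the averages over $i$. Telescoping gives $\bar X\le\bar Z$. Hence $\E\bar X\le3\eps$ and $\frac1I\sum_i\E Z_i^2\le24\eps^2$. Now $0\le\bar Z\le3\eps+\frac1I\sum_i(Z_i-\E_iZ_i)$, and the last term has second moment at most $24\eps^2$. Therefore $\E\min_iX_i^2\le\E\bar Z^2\le(3+\sqrt{24})^2\eps^2\le64\eps^2$. \qed

\subsection{The Upper Bound in Theorem \ref{thm:main}}\label{app:tuning}

Let $m=1+\lceil n_*/K\rceil$ and $n=mK$. Then $\tau_n^2\le\tau_{n_*}^2\le n_*s^2$, so
\[
ms^2+mV_n\le ms^2+\frac{8n_*s^2+6\sigma^2/R}K=O(\mathcal V).
\]

Suppose $\sigma_{\min}\le G$. Always choose a client attaining $\sigma_{\min}$ as leader, so that $\varsigma=s$. Give it $m$ rounds per cycle, used in the better of two ways. It can make sequential calls in one slot, with $J+1=mR$ and $\xi^2=\sigma^2$. Or it can use all slots for one minibatch per round, with $J+1=m$ and $\xi^2=\sigma^2/(KR)$. Then
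\[
m\mathcal E=ms^2+mV_n+\min\Big\{\frac{G^2+\sigma^2}R,\ G^2+\frac{\sigma^2}{KR}\Big\}=O(\mathcal V).
\]
The audit takes at most $5m$ further rounds.

Suppose instead that $G<\sigma_{\min}$, so that $s=G$. Use a virtual leader whose loss is $F$ itself, with $\tilde g=\hat g_n$, $J=1$ and $\hat c=0$. The proof of Theorem \ref{thm:upper} applies unchanged, with $\varsigma=0$ and $\xi^2=V_n$. A cycle takes at most $8m$ rounds, and $m\mathcal E\le ms^2+2mV_n=O(\mathcal V)$.

In both cases, \eqref{eq:IM} gives $O\big((1+\Delta/(\delta\eps))(m+\mathcal V/\eps^2)\big)$ rounds. Since $\eps\le\min\{s,\Delta/\delta\}$, this is $O(\Delta\mathcal V/(\delta\eps^3))$. \qed

\subsection{The Lower Bound in Theorem \ref{thm:main}}\label{app:lower}

We first build a function whose coordinates must be discovered in order. We then distribute its partial derivatives among the clients and hide the coordinates by a random rotation. Four ways of distributing them give the terms of $\mathcal V$. Throughout, $\theta^0=0$.

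\subsubsection{A long chain with small gradient variation}

We start from the function of \cite{carmon} on $\mathbb R^B$,
\[
\Phi(z)=-\Psi(1)\Upsilon(z_1)+\sum_{b=2}^B\big[\Psi(-z_{b-1})\Upsilon(-z_b)-\Psi(z_{b-1})\Upsilon(z_b)\big].
\]
Here $\Psi(u)=\exp(1-(2u-1)^{-2})$ for $u>1/2$, $\Psi(u)=0$ otherwise, and $\Upsilon(u)=\sqrt e\int_{-\infty}^ue^{-r^2/2}dr$. By \cite[Lemma 2]{arjevani}:
\begin{itemize}
\item $\Phi(0)-\inf\Phi\le12B$, the gradient $\nabla\Phi$ is $152$-Lipschitz, and $|\partial_b\Phi|\le23$;
\item if $|z_B|<1$, then $|\partial_b\Phi(z)|>1$ for some $b$.
\end{itemize}
Two more facts follow from the formula. On the set where $|z_{b'}|\le1/2$ for all $b'\ge b$, the function $\Phi$ depends only on $z_1,\dots,z_b$. Also, $z_b\partial_b\Phi(z)$ is bounded, because $\Psi$, $\Upsilon$, $u\Psi'(u)$ and $u\Upsilon'(u)$ are bounded.

Fix an integer $n\ge1$ and a number $\ell$ with $s/8\le\ell\le G/8$. Put
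\[
B=\Big\lfloor\frac{\Delta}{104000\,\delta\eps}\Big\rfloor,\qquad h=\Big\lfloor\Big(\frac{\ell}{184\,\eps}\Big)^2\Big\rfloor,\qquad Q=Bh .
\]
The condition on $\eps$ gives $B,h\ge1$, so
\begin{equation}\label{eq:Q}
Q=\Omega\big(\Delta\ell^2/(\delta\eps^3)\big).
\end{equation}
A point $x$ consists of scalars $t_1,\dots,t_B$ and a $Q\times n$ array. We call the rows $x_1,\dots,x_Q$ of the array \emph{levels}. Let $P_j$ be the projection onto column $j$ of the array.

\begin{lemma}\label{lem:chain}
There is a $C^\infty$ function $f$ with bounded Hessian such that:
\begin{enumerate}
\item[(a)] $f(0)-\inf f\le\Delta/2$, $\|\nabla f\|\le\ell+\sqrt{\Delta\eps/\delta}$, and $\ip{\nabla f(x)}x$ is bounded.
\item[(b)] $\|P_j\nabla f\|\le\ell/\sqrt n$ for all $j$, and $\|\nabla f(x)-\nabla f(x')\|\le2\ell$ if $\|x-x'\|\le\delta$.
\item[(c)] $\|\nabla f(x)\|_\delta\ge2\eps$ if $|t_B|\le\delta$.
\item[(d)] Let $0\le\pi<Q$. Suppose that $x_l=0$ for $l>\pi+1$, that $x_{\pi+1}$ has at most $n/4$ nonzero entries, and that $t_b=0$ whenever $bh>\pi$. Then $\nabla f(x)$ vanishes on all levels $l>\pi+1$ and on all $t_b$ with $bh>\pi$.
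\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} For $a\in\mathbb R^n$, delete the $\lfloor n/4\rfloor$ largest and the $\lfloor n/4\rfloor$ smallest entries, and let $\psi(a)$ be $\sqrt n$ times the mean of the rest. The function $\psi$ is piecewise linear and positively homogeneous. It vanishes when at most $n/4$ entries are nonzero, and $\psi(a+\alpha\mathbf 1)=\psi(a)+\alpha\sqrt n$. Almost everywhere, $|\partial_j\psi|\le2/\sqrt n$ and $\|\nabla\psi\|\le\sqrt2$.

Let $\mu>0$ be small. In this proof, $o(1)$ denotes a quantity that tends to zero with $\mu$, uniformly in $x$. For $b\in[B]$ and $i=h,\dots,1$, define
\[
y_{b,i}=\sqrt h\,\psi(x_{(b-1)h+i}),\qquad\gamma_{b,h+1}=t_b,\qquad
\gamma_{b,i}=\operatorname{median}\{y_{b,i},\ \gamma_{b,i+1}-\mu,\ \gamma_{b,i+1}+\mu\}.
\]
Then $|\gamma_{b,i}-t_b|\le h\mu$. Thus $\gamma_{b,1}$ nearly equals $t_b$ in value, although its gradient may lie in any of $h$ levels. Let
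\[
\vartheta(r)=\min\{1,\max\{0,8r-1\}\},\qquad m_0=1,\qquad m_b=\max_{b'\ge b}\vartheta(|t_{b'}|),\qquad\chi_b=m_{b-1}-m_b .
\]
The $\chi_b$ are nonnegative and Lipschitz, and they sum to at most one. Set
\[
z_b=t_b+\chi_b(\gamma_{b,1}-t_b),\qquad f_0(x)=\Phi(z).
\]
Since $|z_b-t_b|\le h\mu$, we have $f_0(0)-\inf f_0\le12B+o(1)$.

\emph{Gradient bounds.} The map $x\mapsto z$ is continuous and piecewise polynomial, so the chain rule applies off a null set. There, $\nabla\gamma_{b,1}$ equals either $\nabla t_b$, or $\nabla y_{b,i}$ for some $i$ with $y_{b,i}=\gamma_{b,i}$. Therefore
\begin{equation}\label{eq:gradf}
\nabla f_0(x)=\sum_b\partial_b\Phi(t)\nabla t_b+\sum_b\chi_b\,\partial_b\Phi(z)\,(\nabla\gamma_{b,1}-\nabla t_b)+o(1),
\end{equation}
where the $o(1)$ term involves only the $t$ coordinates. The second sum has norm at most $23\sqrt{2h+1}<40\sqrt h$. For small $\mu$ it follows that
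\[
\|P_j\nabla f_0\|\le46\sqrt{h/n},\qquad\|\nabla f_0\|\le23\sqrt B+40\sqrt h,
\]
and that gradients at points within distance $10^{-3}$ differ by at most $92\sqrt h$.

By homogeneity, $\ip{\nabla y_{b,i}}x=y_{b,i}$, so $\ip{\nabla\gamma_{b,1}}x$ is within $h\mu$ of $t_b$. Since $0\le r\vartheta'(r)\le2$, we have $|\ip{\nabla\chi_b}x|\le2$. Hence $\ip{\nabla z_b}x=z_b+o(1)$, and $\ip{\nabla f_0(x)}x$ is bounded.

\emph{No stationary point.} Suppose $|t_B|<1$, and choose $b$ with $|\partial_b\Phi(t)|>1$. Let $v$ have entry $1$ at $t_b$, entries $1/\sqrt{hn}$ throughout the levels $(b-1)h+1,\dots,bh$, and zeros elsewhere. Then $\|v\|=\sqrt2$. Moving by $\alpha v$ adds $\alpha$ to $t_b$ and to every $y_{b,i}$, and hence to $\gamma_{b,1}$. So $v$ is orthogonal to the second sum in \eqref{eq:gradf}. For almost every $x'$ within $1.5\cdot10^{-3}$ of $x$, the number $\ip{\nabla f_0(x')}v=\partial_b\Phi(t')+o(1)$ therefore has a fixed sign and magnitude at least $3/4$. Every average of such gradients has norm at least $3/(4\sqrt2)>1/2$.

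\emph{Chain property.} Let $x$ be as in (d), and write $\pi+1=(b-1)h+i$ with $i\in[h]$. Work in the ball of radius $\mu/(2\sqrt{2h})$ about $x$. On this ball, $y_{b,i},\dots,y_{b,h}$ and $t_b,\dots,t_B$ are at most $\mu/2$ in absolute value. Backward induction gives $\gamma_{b,i'}=y_{b,i'}$ for $i\le i'\le h$. Thus $\gamma_{b,1}$ depends only on levels up to $\pi+1$.

On the same ball, no $\chi_{b'}$ depends on $t_b,\dots,t_B$, and $|z_{b'}|\le1/2$ for $b'\ge b$. So $f_0$ depends only on $z_1,\dots,z_b$, and $z_1,\dots,z_{b-1}$ involve none of the coordinates listed in the conclusion of (d). If $b=1$ or $|t_{b-1}|\ge1/4$, then $\chi_b=1$ and $z_b=\gamma_{b,1}$. Otherwise $|z_{b-1}|\le1/2$, and $\Phi$ does not depend on $z_b$. In both cases $f_0$ is independent of the listed coordinates.

\emph{Smoothing and scaling.} Convolve $f_0$ with a smooth probability density supported in a ball of radius much smaller than $\mu/\sqrt h$. The result $f_1$ is smooth, with bounded Hessian and initial gap at most $13B$. It inherits the gradient bounds, the boundedness of $\ip{\nabla f_1(x)}x$, and the chain property. It also satisfies $\|\nabla f_1(x)\|_{0.001}\ge1/2$ when $|t_B|<1$. By the choice of $B$ and $h$, the function $f(x)=4000\,\eps\delta\,f_1(x/(1000\delta))$ satisfies (a)--(d).
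\end{proof}

\subsubsection{Distributing the chain among clients}

Let $\iota\in(0,\delta)$. Let $S:\mathbb R\to\mathbb R$ be smooth, with $S=0$ on $[-\iota,\iota]$, $0\le S'\le1$ and $|S(u)-u|\le2\iota$. We apply $S$ coordinatewise and write $S'$ for its diagonal Jacobian.

Let $W$ range over a fixed finite set of diagonal matrices, including $\Id$, whose entries on the $t$ coordinates equal one. Define
\[
f_W(x)=f(Sx)+\ip{W\nabla f(Sx)}{x-Sx}.
\]
Since the Hessian of $f$ is bounded,
\begin{equation}\label{eq:fW}
\nabla f_W(x)=\nabla f(Sx)+(\Id-S')(W-\Id)\nabla f(Sx)+O(\iota).
\end{equation}
Let $d_0=B+Qn$, and let $U\in\mathbb R^{d\times d_0}$ have orthonormal columns $u_1,\dots,u_{d_0}$. For $A>0$, put $\kappa(\theta)=A/\sqrt{A^2+\|\theta\|^2}$ and $\rho(\theta)=\kappa(\theta)\theta$. Define
\[
F_W(\theta)=f_W(U^\top\rho(\theta))+2\eps\sqrt{A^2+\|\theta\|^2},\qquad F=F_{\Id}.
\]
The map $W\mapsto F_W$ is affine. So if $\sum_kp_kW_k=\Id$, the losses $F_{W_k}$ have weighted average $F$. Likewise, if $W$ is random with mean $\Id$, then $\nabla F_W$ is unbiased for $\nabla F$.

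From now on $x=U^\top\rho(\theta)$, and $o(1)$ refers to the limit $\iota\to0$, $A\to\infty$. It is uniform in $\theta$, $d$ and $U$.

\begin{lemma}\label{lem:embed}
We have $\|\nabla F_W(\theta)-\nabla F(\theta)\|\le\|(W-\Id)\nabla f(Sx)\|+o(1)$. For small $\iota$ and large $A$, the function $F$ has initial gap at most $\Delta$ and satisfies Assumption \ref{a:var}, and $\|\nabla F(\theta)\|_\delta\ge3\eps/2$ whenever $|t_B|\le\delta$. If $\Delta\eps/\delta\le G^2/16$, then $F$ is also $(G/2)$-Lipschitz.
\end{lemma}

\begin{proof}
The Jacobian of $\rho$ is $\kappa(\Id-\rho\rho^\top/A^2)$, which has norm at most one. The first claim then follows from \eqref{eq:fW}. The gap bound holds because $f_{\Id}=f+o(1)$ and the second term of $F$ is smallest at the origin.

Both $\kappa$ and $\rho/A$ are $(1/A)$-Lipschitz, $\|\rho\|\le A$, and $\ip{\nabla f(x)}x$ is bounded. So for $\|\theta'-\theta\|\le\delta$,
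\[
\nabla F(\theta')=\kappa(\theta)U\nabla f(x')+2\eps\rho(\theta)/A+o(1),\qquad\|x'-x\|\le\delta,
\]
where $x'=U^\top\rho(\theta')$. The local variation is thus at most $2\ell+o(1)\le G$. The Lipschitz constant is at most $\ell+\sqrt{\Delta\eps/\delta}+2\eps+o(1)$, which gives the last claim.

Suppose $|t_B|\le\delta$. A convex combination of the gradients above has the form $\kappa Ug+2\eps\rho/A+o(1)$. Here $\|g\|\ge2\eps$ by Lemma \ref{lem:chain}(c), and $\ip gx$ is bounded by Lemma \ref{lem:chain}(a). Since $\|\rho\|^2/A^2=1-\kappa^2$, the squared norm of this vector is
\[
\kappa^2\|g\|^2+4\eps^2(1-\kappa^2)+4\eps\kappa\ip gx/A+o(1)\ge4\eps^2-o(1).\qedhere
\]
\end{proof}

We track what an algorithm can learn by a state $(\pi,\mathcal J)$, with $\mathcal J\subseteq[n]$ and $|\mathcal J|\le n/4$. The initial state is $(0,\emptyset)$. The \emph{known} coordinates are the levels up to $\pi$, the columns $\mathcal J$ of level $\pi+1$, and the $t_b$ with $bh\le\pi$. The state evolves as follows, until $\pi=Q$ and everything is known.
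\begin{itemize}
\item Each slot starts a round with its own copy of the shared state.
\item A call answered by $\nabla F_W$ adds to $\mathcal J$ every column in which $W$ is nonzero on level $\pi+1$. If then $|\mathcal J|>n/4$, the level is \emph{passed} and the state becomes $(\pi+1,\emptyset)$.
\item At the end of the round, keep the largest $\pi$ and take the union of the sets $\mathcal J$ of the slots that attain it. Pass the level if this union has more than $n/4$ elements.
\end{itemize}

\begin{lemma}\label{lem:hide}
Suppose every call is answered by some $\nabla F_W$, where $W$ is determined by the client or drawn independently. Suppose that, whatever answers the algorithm receives, $\pi<Q$ after $\T$ rounds with probability at least $9/10$. If $d$ is large enough in terms of the parameters and $\T$, then for some $U$ the output satisfies $\E\|\nabla F(\hat\theta)\|_\delta>\eps$.
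\end{lemma}

\begin{proof}
Call a point $\theta$ \emph{good} for a state if $|\ip{u_i}{\rho(\theta)}|<\iota$ for every unknown coordinate $i$. Near a good query, $Sx$ is supported on the known coordinates. By Lemma \ref{lem:chain}(d), $W\nabla f(Sx)$ is then supported on the coordinates known after the call. So $f_W$ depends locally only on those coordinates, and the answer is unchanged if all other $u_i$ are replaced by zero.

Draw $U$ uniformly. Consider a simulated run in which every answer is computed with this replacement, whether or not the query is good. Fix all randomness except $U$. Consider one query, or the output, and a set $\mathcal K$ of coordinates. The event that its known set is $\mathcal K$, and the point itself on this event, are determined by $(u_i)_{i\in\mathcal K}$. This is because every answer available to it uses only those vectors.

Given $(u_i)_{i\in\mathcal K}$, each other $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. By Chebyshev's inequality, the point fails to be good with probability at most $d_0A^2/(\iota^2(d-d_0))$. For large $d$, all of the at most $KR\T+1$ points are therefore good with probability at least $9/10$.

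On this event the simulated and true runs coincide, by induction on the calls. If also $\pi<Q$, then $t_B$ is unknown, so the output has $|t_B|<\iota<\delta$. Lemma \ref{lem:embed} gives $\E\|\nabla F(\hat\theta)\|_\delta\ge\frac8{10}\cdot\frac32\eps>\eps$. This is an average over $U$, so it holds for some fixed $U$.
\end{proof}

\subsubsection{Four hard instances}

We specify only the entries of $W$ on the array. By Lemma \ref{lem:chain}(b), the array part of $\nabla f$ has norm at most $\ell$. Every dissimilarity and variance bound below has slack, so the $o(1)$ terms are harmless. The oracles are exact except in the fourth instance.

\paragraph{1. The term $s^2$.} Take $\ell=s/8$ and $n=1$. Call $\sum_kb_k$ over a set of clients its \emph{mass}. Collect clients until their mass first reaches $\bar\sigma/4$. By \eqref{eq:polygon}, both this group and its complement have mass at least $\bar\sigma/4\ge s/4$.

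Assign the odd levels to one group and the even levels to the other. For client $k$ in a group of mass $\beta$, let $W_k$ equal $\sigma_k/\beta$ on that group's levels and zero on the others. Then $\sum_kp_kW_k=\Id$, and
\[
\|(W_k-\Id)\nabla f\|\le\max\{1,\sigma_k/\beta\}\,\ell\le\sigma_k/2 .
\]
No client can pass two consecutive levels, so $\pi$ grows by at most one per round. By Lemma \ref{lem:hide} and \eqref{eq:Q}, $\T^*\ge Q=\Omega(\Delta s^2/(\delta\eps^3))$.

\paragraph{2. The term $s^2n_*/K$.} If $n_*\le4$, the first instance suffices. Otherwise take $\ell=s/8$ and $n=n_*-1\ge4$, so that $\tau_n>s\sqrt n$. Group the clients by their index modulo $n$, and put $b_k=0$ for $k>N$. Since the $b_k$ are nonincreasing, group $j\in[n]$ has mass
\[
\beta_j=\sum_{i\ge0}b_{j+in}\ge\sum_{i\ge1}b_{in}\ge\frac{\tau_n}n>\frac s{\sqrt n}.
\]
For client $k$ in group $j$, let $W_k$ equal $\sigma_k/\beta_j$ on column $j$ and zero on the other columns. Then $\sum_kp_kW_k=\Id$, and
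\[
\|(W_k-\Id)\nabla f\|\le\frac{\sigma_k}{\beta_j}\cdot\frac{\ell}{\sqrt n}+\ell\le\frac{\sigma_k}4 .
\]
In one round a slot can add its column to the current level. If this passes the level, it can add its column to the next one, but cannot pass it, because $1\le n/4$. So each round makes at most $2K$ additions. Each passed level needs more than $n/4$ additions. Hence $\T^*\ge Qn/(8K)=\Omega(\Delta s^2n_*/(K\delta\eps^3))$.

\paragraph{3. The term $G^2/R$.} Take $\ell=G/8$, $n=1$ and all $W_k=\Id$. Then $\pi$ grows by at most $R$ per round, so $\T^*\ge Q/R=\Omega(\Delta G^2/(R\delta\eps^3))$.

\paragraph{4. The terms $\min\{G^2,\sigma^2/R\}$ and $\sigma^2/(KR)$.} If $\sigma^2/R\le s^2$, the first instance suffices. Otherwise take
\[
\ell=\tfrac18\min\{G,\sigma/\sqrt R\}\ge s/8,\qquad n=\lfloor\sigma^2/(2\ell^2)\rfloor\ge32R .
\]
Let every client have loss $F$. Each call returns $\nabla F_W$, where $W$ equals $n$ on one fresh, uniformly random column and zero on the others. Then $\E W=\Id$, and
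\[
\E\|(W-\Id)\nabla f\|^2=(n-1)\sum_j\|P_j\nabla f\|^2\le n\ell^2\le\sigma^2/2 .
\]
Each call adds at most one column, so $\T^*\ge Qn/(4KR)=\Omega(\Delta\sigma^2/(KR\delta\eps^3))$.

Moreover, since $R\le n/4$, a slot passes at most one level per round. The merge at the end of the round passes at most one more. So, whatever the value of $K$, we have $\T^*\ge Q/2=\Omega(\Delta\min\{G^2,\sigma^2/R\}/(\delta\eps^3))$.

\medskip
Finally, $\min\{G^2,(G^2+\sigma^2)/R\}\le G^2/R+\min\{G^2,\sigma^2/R\}$. The largest of the bounds above is therefore $\Omega(\Delta\mathcal V/(\delta\eps^3))$. The claim for Lipschitz $F$ follows from the last statement of Lemma \ref{lem:embed}. This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:sep}}\label{app:sep}

The upper bound follows from Theorem \ref{thm:main} and $\bar\sigma\le\zeta$.

For the lower bound, take $\ell=\zeta/8$ and $n=1$. Give the balanced client $W=\Id$, so that its loss is exactly $F$. Split the other clients into two groups whose sizes differ by at most one, and assign them the odd and the even levels. For a client in a group of size $N'$, let $W_k$ equal $(N-1)/N'\le3$ on the group's levels and zero on the others. Then $\frac1N\sum_kW_k=\Id$, and these clients have dissimilarity at most $2\ell+o(1)\le\zeta$.

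A round without the balanced client increases $\pi$ by at most one, and any round increases it by at most $R$. The balanced client appears in a given round with probability at most $K/N$. After $\T$ rounds, $\pi$ is thus bounded by a function of the client draws whose mean is at most $\T(1+RK/N)\le2\T$. If $\T\le Q/20$, Markov's inequality gives $\pi<Q$ with probability at least $9/10$. Lemma \ref{lem:hide} and \eqref{eq:Q} complete the proof. \qed

\end{document}
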